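# Horizon-Free Grid Abstractions for Temporal Specifications on Nondegenerate Controlled Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that one grid model of a controlled stochastic differential equation (SDE) serves for all ω-regular specifications over the infinite horizon. We assume a compact control set, locally Lipschitz coefficients of linear growth, nondegenerate noise, and hysteretic labels with full-dimensional polyhedral switching sets. We assume neither stability nor recurrence, and the state space may be unbounded. For a fixed initial state, there is a continuous function $K$, independent of the specification, with the following property. Take any locally consistent Markov chain approximation in general position whose mesh at $x$ is at most $\varepsilon^{K(x)}$. For every deterministic parity automaton with $N$ states, the optimal satisfaction probabilities of the SDE and of the approximation agree within a factor $e^{\varepsilon N}$, and so do their complements. The linear dependence on $N$ is necessary. Almost-sure verification and almost-sure realizability are preserved exactly, for all specifications at once. For a fixed, efficiently computable system on a torus with finitely many control values, we obtain a fully polynomial approximation scheme with relative error. The proof turns value functions into certificates whose margin dominates their local oscillation, by means of a Harnack inequality that holds across label switches.

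**Index Terms**—Abstraction, Certificates, Controlled diffusions, Linear temporal logic, Markov chain approximation, Verification.

## I. Introduction

Stochastic differential equations (SDEs) are commonly analyzed through a Markov chain on a grid. Requirements in linear temporal logic (LTL) constrain the whole infinite trajectory, and a small error in every transition can change their probability from one to zero. We ask whether a single grid model, built from the coefficients of the SDE before any requirement is known, can be trusted for all requirements.

Bahari Kordabad, Majumdar, Mamduhi and Soudjani [1] interpreted LTL on SDE trajectories through a hysteretic label and obtained sound and complete certificates for almost-sure satisfaction. Their conditions contain the exact exit distributions of the SDE, which are generally known only through partial differential equations (PDEs). They leave certified numerical schemes and controlled diffusions open. An arbitrary discretization cannot replace the exact kernel, since a fixed-step Euler scheme can lose even almost-sure reachability [2].

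Markov chain approximations of controlled diffusions converge for the classical cost criteria [3], in several cases with rates [4], and have been applied to time-bounded temporal logic [5]. Long-time guarantees are known under dissipativity [6] or incremental stability [7]. In discrete time, infinite-horizon abstractions rely on contraction [8], give conservative bounds [9], or are complete relative to a perturbed system [10]. The discretization of Lyons and Sullivan [11] preserves bounded harmonic functions, but it is built from exact exit distributions.

The bound closest to ours concerns finite models. If the transition probabilities of two finite models agree within a factor $1+\varepsilon$, their parity values differ by at most $(1+\varepsilon)^{2M}-1$, where $M$ is the number of states. This result is due to Chatterjee [14], building on Freidlin and Wentzell [12] and Solan [13]. It does not apply to a diffusion and its discretization. Their kernels are mutually singular, and the number of grid points grows as the error decreases or is infinite from the start. Moreover, value functions can be discontinuous where switching boundaries cross.

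We prove that a bound of this kind nevertheless holds for nondegenerate noise and polyhedral switching sets. Let $V$ and $\widehat V$ be the optimal probabilities that the SDE and a sufficiently fine, generic grid model satisfy a deterministic parity automaton with $N$ states. Then

$$e^{-\varepsilon N}V\le\widehat V\le e^{\varepsilon N}V,\qquad e^{-\varepsilon N}(1-V)\le1-\widehat V\le e^{\varepsilon N}(1-V).$$

The grid depends on $\varepsilon$ but not on the automaton. We know of no earlier error bound for discretized diffusions that covers all ω-regular objectives without a stability assumption.

The proof composes a value function with a concave or convex map and then averages over an exponential time. Each pair of a spatial cell and a discrete mode contributes a small amount of curvature to this map. The curvature pays for the discretization error in that cell, however often the trajectory returns there. The total error is therefore a sum over space rather than over time.

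This paper makes the following contributions.

- A Harnack inequality across switches, with constants independent of the automaton, and certificates whose margin dominates their local oscillation.
- The above error bound, with control in both drift and diffusion, and exact preservation of almost-sure realizability.
- Complete certificates for uncontrolled SDEs whose expectations are finite sums, and a fully polynomial approximation scheme on the torus.
- Examples showing that the factor $N$, the state-dependent mesh and nondegeneracy cannot be dropped.

Section II states the problem. Section III develops estimates for switched reachability problems, and Section IV constructs the certificates and transfers them to the grid. Section V gives the main theorem, Section VI the examples, and Section VII the conclusion. All proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

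### A. Controlled System Model

The state space $\mathsf X$ is $\mathbb R^n$ or the torus $\mathbb R^n/\mathbb Z^n$. On the torus, balls and segments refer to the periodic lift. We write $B(x,r)$ for an open ball and $\operatorname{osc}=\sup-\inf$. The system is

$$\mathrm dX_t=f(X_t,\alpha_t)\,\mathrm dt+g(X_t,\alpha_t)\,\mathrm dW_t,\tag{1}$$

where $W$ is an $m$-dimensional Brownian motion and $\alpha_t$ lies in a compact metric space $\mathsf U$. The uncontrolled case is that of a singleton $\mathsf U$.

**Assumption 1 (Nondegenerate Coefficients).** The functions $f$ and $g$ are continuous. They are locally Lipschitz and of linear growth in $x$, uniformly in $\alpha$. The matrix $gg^\top$ is positive definite at every $(x,\alpha)$.

A *control* is a weak solution of (1) with progressively measurable $\alpha$. Given the past at a finite stopping time, the future is again a controlled trajectory [15]. Every Borel feedback has weak solutions whose laws are measurable in the initial state [16], so feedbacks can be concatenated at stopping times.

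Let

$$\mathcal L^\alpha v=f^\top\nabla v+\tfrac12\operatorname{tr}(gg^\top\nabla^2v),\qquad\mathcal Hv=\max_{\alpha\in\mathsf U}\mathcal L^\alpha v.$$

An *admissible operator* $\widetilde{\mathcal L}$ is a pointwise convex combination of the $\mathcal L^\alpha$ with Borel coefficients. For $C^2$ functions, $\mathcal Hv-\mathcal Hv'$ lies between the minimum and the maximum of $\mathcal L^\alpha(v-v')$. Hence it equals $\widetilde{\mathcal L}(v-v')$ for some admissible operator.

The letters $C$ and $c$ denote positive *local constants*. They may change between occurrences and depend continuously on the location. They may depend on $f$, $g$ and the geometric data fixed below, but never on the automaton, the control, the grid model or $\varepsilon$.

On a given ball, $\|v\|_\beta$ is the sum of $\sup|\nabla v|$, $\sup|\nabla^2v|$ and the $\beta$-Hölder constant of $\nabla^2v$. We use two classical results, both for $r\le1$.

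**(E1)** *Krylov–Safonov estimates* [17, Cors. 9.24, 9.25]. Let $v\ge0$ be $C^2$ with $0\le\widetilde{\mathcal L}v\le v$ on $B(x,2r)$. On $B(x,r)$, we have $\sup v\le C\inf v$ and $|v(y)-v(x)|\le C(|y-x|/r)^c\,v(x)$.

**(E2)** *Bellman equations* [18]. Let $\lambda\in\{0,1\}$ and let $\psi$ be bounded and locally Lipschitz. On a ball, $\mathcal Hv=\lambda v-\psi$ has a unique classical solution with prescribed continuous boundary values. There is a local constant $\beta\in(0,1)$ such that every solution on $B(x,2r)$ satisfies $|\nabla v|\le Cr^{-1}M$ and $\|v\|_\beta\le Cr^{-3}M$ on $B(x,r)$. Here $M=\sup|v|+\sup|\psi|+r\operatorname{Lip}\psi$ is taken over $B(x,2r)$.

### B. Temporal Specifications

We use the hysteretic label of [1]. Each proposition $a$ of a finite set $\mathsf{AP}$ has two closed switching sets, $A_a^1$ and $A_a^0$. Along a continuous path, $a$ becomes true on reaching $A_a^1$, becomes false on reaching $A_a^0$, and otherwise keeps its value.

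**Assumption 2 (Polyhedral Switching Sets).** For every $a$, the sets $A_a^1$ and $A_a^0$ are disjoint, and each is a locally finite union of closed $n$-dimensional convex polytopes.

The boundaries belonging to different propositions may cross or overlap. A letter $h\subseteq\mathsf{AP}$ persists until the path reaches

$$B_h=\bigcup_{a\notin h}A_a^1\ \cup\ \bigcup_{a\in h}A_a^0 .$$

We fix an initial point $x_0$ and an initial letter $h_0$ with $x_0\notin B_{h_0}$. A continuous path changes its letter finitely often in bounded time [1, Thm. 2]. Its *trace* lists the successive letters, and repeats the final letter if there is one.

A specification is a deterministic parity automaton $\mathcal A$ over $2^{\mathsf{AP}}$. It accepts when the least priority seen infinitely often is even. Every ω-regular property, and thus every LTL formula, has such an automaton [19]. We write $V(\mathcal A)$ for the supremum, over controls, of the probability that the trace is accepted.

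### C. Abstraction Problem

The grid models we consider satisfy a form of Kushner's local consistency [3].

**Definition 1 (Scheme).** A *scheme with mesh* $\delta:\mathsf X\to(0,1]$ has a locally finite grid $\widehat{\mathsf X}\ni x_0$. Each grid point $x$ has a finite action set $\mathsf U(x)\subseteq\mathsf U$ and a time step $\tau(x)>0$. Each $\alpha\in\mathsf U(x)$ has a random increment $\xi$ with $x+\xi\in\widehat{\mathsf X}$. We require:

- (C1) $|\xi|\le\delta(x)$.
- (C2) $|\mathbb E\xi-\tau f|+|\mathbb E\xi\xi^\top-\tau gg^\top|\le\delta\tau$ at $(x,\alpha)$.
- (C3) For every $\alpha\in\mathsf U$, the pair $(f,gg^\top)(x,\alpha)$ is within $\delta(x)$ of its value at some action in $\mathsf U(x)$.

The scheme *avoids* a set $\mathcal E$ if no segment $(x,x+\xi]$ meets $\mathcal E$.

A scheme is a finitely branching Markov decision process. We join its positions by segments and label the resulting path as above. The supremum of the acceptance probability over history-dependent policies is $\widehat V(\mathcal A)$.

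**Lemma 1 (Rounded Euler Scheme).** Let $\delta$ be continuous and let $\mathcal E$ be a locally finite union of $(n-2)$-simplices. There is a scheme with mesh $\delta$ that avoids $\mathcal E$ and moves from $x$ by rounding one of the $2m$ equally likely points

$$x+\tau f(x,\alpha)\pm\sqrt{m\tau}\,g(x,\alpha)e_i,\qquad i=1,\dots,m.\tag{2}$$

For $p,p'\in[0,1]$, we write $p\approx_\kappa p'$ if $e^{-\kappa}p\le p'\le e^\kappa p$ and the same inequalities hold for $1-p$ and $1-p'$. This relation is symmetric.

> **Problem 1 (Horizon-Free Abstraction).** Given the SDE, the switching sets, $(x_0,h_0)$ and $\varepsilon$, find a scheme such that $V(\mathcal A)\approx_{\varepsilon N}\widehat V(\mathcal A)$ for every $N$ and every automaton $\mathcal A$ with $N$ states.

We first solve the corresponding problem for reachability. Assumption 1 is in force throughout.

## III. Reachability in Mode Systems

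### A. Mode Systems

Fix a locally finite triangulation of $\mathsf X$ with simplices of diameter at most one, a continuous function $r_0:\mathsf X\to(0,1]$ and an integer $k$. We call the closed $n$-simplices *cells*, their $(n-1)$-faces *facets*, and their $(n-2)$-faces *corners*. Let $\mathcal E$ be the union of the corners. All schemes below avoid $\mathcal E$.

**Definition 2 (Mode System).** A mode system has finitely many modes. Each mode $\mu$ has an open domain $D_\mu$ whose complement is a union of cells. Each facet $F\subseteq\partial D_\mu$ has a successor mode whose domain contains the relative interior of $F$. A path keeps the mode $\mu$ until it reaches $\partial D_\mu$, and then switches to the successor. A path inside a ball $B(x,r_0(x))$ must switch at most $k$ times.

The system is *bounded* if it has two terminal modes $\top$ and $\bot$ with domain $\mathsf X$, and all other domains are bounded proper subsets of $\mathsf X$.

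We consider only paths that never switch at a corner, which Lemma 3 justifies. Local constants may depend on the triangulation, $r_0$ and $k$, but not on the mode system.

A *state* is a pair $s=(x,\mu)$ with $x\in D_\mu$. Its *depth* is $d(s)=\min\{1,\operatorname{dist}(x,D_\mu^c)\}$. A *node* is a pair $\nu=(P,\mu)$, where $P$ is a cell whose interior lies in $D_\mu$. It contains the states $(x,\mu)$ with $x\in P$, and its *center* $\nu^\circ$ is the state at the barycenter of $P$. We write $\mathcal N(\nu)$ for the states reachable from some $(x,\mu)\in\nu$ along a path inside $B(x,r_0(x))$. This set may involve several modes.

### B. Path Estimates

A *process* is the SDE under a control or a scheme under a policy, and $S_t$ denotes its state. For a scheme, stopping times are step numbers, and a step from $y$ is said to last $\tau(y)$. Conditions on the mesh are void for the SDE. The estimates below also hold conditionally after a stopping time.

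**Lemma 2 (Exit Times and Tubes).** Let $\rho\le1$, let the process start at $x$, and let the mesh be at most $c\rho$ in the region concerned.

(a) The mean time spent before leaving $B(x,\rho)$ lies between $c\rho^2$ and $C\rho^2$.

(b) Given a segment of length $L\le10$ from $x$, with probability at least $c^{1+L/\rho}$ the process comes within $\rho/8$ of its far end while staying within $\rho$ of the segment.

**Lemma 3 (Switching).** Let $r<\rho\le1$, let the process start at $s=(x,\mu)$, and let the mesh be at most $cr$ near $x$.

(a) If $d(s)\le r$, the probability of leaving $B(x,\rho)$ before the next switch is at most $C(r/\rho)^c$.

(b) If $d(s)\ge\rho$, the probability of coming within $r$ of a corner contained in $D_\mu^c$, before switching and before leaving $B(x,1)$, is at most $C(r/\rho)^c$.

In particular, the SDE almost surely never switches at a corner.

Local constants may deteriorate arbitrarily fast at infinity, so we dominate them by one slowly varying parameter. Let $J\ge1$ be a function such that $J^{-2}$ is $\frac1{100}$-Lipschitz. It can be chosen above any continuous $J_0\ge1$, by setting $J(x)^{-2}=\inf_y\{J_0(y)^{-2}+|x-y|/100\}$. For $\varepsilon\in(0,\frac13]$, let

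$$Q(x)=\varepsilon^{-J(x)},\qquad\ell(x)=(\ln Q(x))^{-2}.$$

For $y\in B(x,4\ell(x))$, we have $\ell(x)/2\le\ell(y)\le2\ell(x)$ and $Q(y)\le Q(x)^2$. For any prescribed local constants, a large $J$ ensures, simultaneously for all $\varepsilon$,

$$4\ell\le r_0,\qquad C\ell\le1,\qquad C\ell^{-C}\le Q,\qquad C\varepsilon^{-1}\le Q,\qquad e^{-c/\ell}\le Q^{-7}.\tag{3}$$

A state $(x,\mu)$ is *deep* if its depth is at least $\ell(x)^2$. For a process started at $x$, let $T$ be the first time, at or after its exit from $B(x,\ell(x)^2/4)$, at which its state is deep. Let $\sigma_0=0$. If $y$ is the position at $\sigma_j$, let $\sigma_{j+1}$ be the next exit time from $B(y,\ell(y))$.

**Lemma 4 (Return to Deep States).** Let $J$ be large enough and let the mesh be at most $c\ell^2$ everywhere.

(a) From every $s=(x,\mu)$, the time $T$ is almost surely finite and $\mathbb P(\sigma_1<T)\le Q(x)^{-7}$. Suppose that $R\ge0$ satisfies $R(s'')\le Q(y)^2R(s')$ whenever $s''$ is reachable from $s'=(y,\mu')$ inside $B(y,2\ell(y))$. Then

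$$\mathbb E\sum_{j\ge1}R(S_{\sigma_j})\mathbf 1_{\{\sigma_j<T\}}\le Q(x)^{-4}R(s).$$

(b) Suppose that some path leads from a deep state $s\in\nu$ to a node $\nu'$. Then the process from $s$ comes within $d(\nu'^\circ)/2$ of $\nu'^\circ$, in the mode of $\nu'$, with probability at least $p>0$. The number $p$ may depend on $\varepsilon$, the mode system, $\nu$ and $\nu'$, but not on $s$, the control or the policy.

(c) In a bounded mode system, every process almost surely enters $\top$ or a state from which no path leads to $\top$.

### C. Value Functions and a Harnack Inequality

A function $v$ on states is *regular* if it is bounded, is $C^2$ on every domain, and is continuous across switches. The last condition means that $v(\cdot,\mu)$ tends to $v(y,\mu')$ at every relative interior point $y$ of a boundary facet with successor $\mu'$.

Let $v$ be regular with $\mathcal Hv$ bounded. Itô's formula, localized between switches, shows that

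$$v(S_t)-\int_0^t\mathcal Hv(S_{t'})\,\mathrm dt'\tag{4}$$

is a supermartingale under every control. It is a martingale under a Borel feedback attaining the maximum in $\mathcal Hv$. We call such a feedback *greedy for* $v$.

**Lemma 5 (Value Functions).** In a bounded mode system, $u(s)=\sup\mathbb P_s(\text{reach }\top)$ is regular and $\mathcal Hu=0$. For Lipschitz $\theta:[0,1]\to[0,1]$, the function

$$\Phi(s)=\sup\mathbb E_s\int_0^\infty e^{-t}\theta(u(S_t))\,\mathrm dt\tag{5}$$

is regular and $\mathcal H\Phi=\Phi-\theta(u)$. Both suprema are over controls. A greedy feedback for $u$ is optimal from every state.

The next lemma propagates Harnack's inequality in the direction of the switches. Its first inequality is an analogue of the Carleson estimate [20].

**Lemma 6 (Harnack Inequality Across Switches).** Let $v\ge0$ be regular, with $0\le\widetilde{\mathcal L}v\le v$ on each domain for some admissible operator. Suppose that from every state $v(S_t)$ is a submartingale under some control. Then, for every node $\nu$, every node $\nu'$ meeting $\mathcal N(\nu)$ and every $s\in\nu$,

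$$\sup_{\mathcal N(\nu)}v\le Cv(\nu^\circ),\qquad v(\nu'^\circ)\le Cv(\nu^\circ),\qquad v(\nu^\circ)\le Cd(s)^{-C}v(s).$$

## IV. Certificates With a Margin

### A. Construction

The equation $\mathcal Hu=0$ leaves no room for discretization error. That error is proportional to the local oscillation of the function being tested, so we seek a certificate whose margin is proportional to the same oscillation. A concave change of the unknown is a classical way to obtain strict supersolutions. We adapt its curvature to the local ranges of $u$.

Fix numbers $\kappa_P\in(0,1]$, one for each cell, as part of the geometric data. For a bounded mode system, let

$$\kappa=\varepsilon\sum_{(P,\mu)}\kappa_P,$$

where the sum is over the finitely many nodes with nonterminal mode.

**Proposition 1 (Certificates With a Margin).** For each sign $\varsigma\in\{+1,-1\}$, there are an increasing bijection $\theta_\varsigma$ of $[0,1]$ with $e^{-\kappa}\le\theta_\varsigma'\le e^\kappa$, and weights $w(\nu)\ge0$, with the following properties. Define $\Phi$ by (5) with $\theta=\theta_\varsigma$, and let

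$$G=\varsigma(\theta(u)-\Phi)=-\varsigma\,\mathcal H\Phi .$$

For every node $\nu$ and every $s=(x,\mu)\in\nu$:

- (P1) $w(\nu')\le Cw(\nu)$ for every node $\nu'$ meeting $\mathcal N(\nu)$.
- (P2) $G(s)\ge c\,d(s)^Cw(\nu)$.
- (P3) $\operatorname{osc}\Phi+\operatorname{osc}\theta(u)+\sup G\le C\varepsilon^{-1}w(\nu)$ on $\mathcal N(\nu)$.
- (P4) $\|\Phi(\cdot,\mu)\|_\beta\le C\varepsilon^{-1}d(s)^{-3}w(\nu)$ on $B(x,c\,d(s))$.

The weights may be extremely small, and they depend on the mode system. Since they appear in both the margin and the error bounds, they cancel when we choose the mesh.

### B. Transfer to the Grid

Let $\widehat u$ be the optimal probability of reaching $\top$ in the scheme.

**Proposition 2 (Relative Error for Reachability).** For every sufficiently large $J$, there is a continuous function $K$ with the following property. For every $\varepsilon\in(0,\frac13]$, every scheme with mesh $\varepsilon^{K}$ that avoids $\mathcal E$, every bounded mode system and every deep grid state $s$,

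$$\theta_{-1}(u(s))\le\widehat u(s)\le\theta_{+1}(u(s)).$$

In particular, $u(s)\approx_\kappa\widehat u(s)$.

## V. Abstraction for Temporal Specifications

A parity condition can be enforced by one reachability task, followed by infinitely many further tasks whose failure probabilities have an arbitrarily small sum. Decompositions of this type are used for countable Markov decision processes [21]. Relative error bounds keep that sum small, so only the first task contributes to the final error.

**Theorem 1 (Horizon-Free Abstraction).** Let Assumptions 1 and 2 hold, and fix $(x_0,h_0)$. There are a locally finite union $\mathcal E$ of $(n-2)$-simplices and a continuous function $K:\mathsf X\to[1,\infty)$ such that the following holds. For every $\varepsilon\in(0,\frac13]$, every scheme with mesh $\varepsilon^{K(x)}$ that avoids $\mathcal E$, and every deterministic parity automaton $\mathcal A$ with $N$ states:

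(a) $V(\mathcal A)\approx_{\varepsilon N}\widehat V(\mathcal A)$.

(b) The following are equivalent: $V(\mathcal A)=1$; $\widehat V(\mathcal A)=1$; some control makes the SDE satisfy $\mathcal A$ almost surely; some policy makes the scheme satisfy $\mathcal A$ almost surely.

With Lemma 1, this solves Problem 1. Part (b) requires no limit of finer grids. The single scheme for $\varepsilon=\frac13$ gives the correct answer for every LTL formula.

The product of a scheme with $\mathcal A$ has states $(x,h,q,j)$. Here $h$ is the letter, $q$ is the automaton state, and $j$ is the least priority entered during the last step. If that step contains no switch, $j$ is one of two fixed numbers above all priorities, and it is even exactly when $h^\omega$ is accepted from $q$. Acceptance is then a parity condition on $j$, and hence a Streett condition.

By [1, Thm. 5], a Markov chain satisfies a Streett condition almost surely from a given state if and only if it has a Streett certificate [1, Def. 2] whose invariance function vanishes at that state.

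**Corollary 1 (Complete Certificates Without PDE Kernels).** Let Assumptions 1 and 2 hold, let the SDE be uncontrolled, and fix $(x_0,h_0)$. There is one rounded Euler scheme such that, for every $\mathcal A$, the SDE satisfies $\mathcal A$ almost surely if and only if the product has such a Streett certificate. Every expectation in the certificate conditions is an average of $2m$ values.

On the torus, $K$ can be taken constant, and the scheme is finite.

**Corollary 2 (Fully Polynomial Approximation).** Fix a system on the torus satisfying Assumptions 1 and 2, with finite $\mathsf U$, rational switching polytopes, rational $x_0$, and polynomial-time computable $f$ and $g$. There is an algorithm that, given $\mathcal A$ and a rational $\eta\in(0,\frac13]$, returns a rational number $p\approx_\eta V(\mathcal A)$ in time polynomial in the input size and $1/\eta$.

The guarantee remains informative when $V$ or $1-V$ is exponentially small in $N$.

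## VI. Examples

### A. Dependence on the Automaton Size

Consider $\mathrm dX=\mathrm dt+\mathrm dW$ on $\mathbb R/\mathbb Z$ with $x_0=0$. Three propositions are activated within distance $\frac1{24}$ of $0$, $\frac13$ and $\frac23$, respectively. Each is deactivated at distance at least $\frac1{12}$ from its point.

An automaton with $N=2L+1$ states counts the signed number of moves between these arcs and accepts if the count reaches $L$ before $-L$. This is the event that the lifted path reaches $b=L/3-1/24$ before $-b$. Hence $V/(1-V)=e^{2b}$.

Let $1/\delta$ be a multiple of $24$. The walk with $\tau=\delta^2$ and steps $\pm\delta$, taken with probabilities $(1\pm\delta)/2$, is a scheme with mesh $\delta$. The gambler's ruin formula gives

$$\ln\frac{\widehat V}{1-\widehat V}-\ln\frac V{1-V}=\frac b\delta\ln\frac{1+\delta}{1-\delta}-2b\ \ge\ \frac23b\delta^2 .$$

For fixed $\delta$, this grows linearly in $N$. Thus no sublinear function can replace $N$ in Theorem 1(a).

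### B. Constant Mesh and Degenerate Noise

Let $X$ be Brownian motion on $\mathbb R$, with $A_a^1=[1,\infty)$ and $A_a^0=(-\infty,-1]$. The formula $\Box\Diamond a\wedge\Box\Diamond\neg a$ holds almost surely. For any constant $\delta$, the walk with $\tau=\delta^2$ and steps $\pm\delta$, taken with probabilities $(1\pm\delta^2)/2$, is a scheme with mesh $\delta$. It tends to $+\infty$, so it satisfies the formula with probability zero. Hence $K$ cannot be constant in general on $\mathbb R^n$.

If $f=g=0$, the trajectory is constant. For any continuous mesh, a chain that moves slowly to the right satisfies (C1)–(C3) and eventually activates $a$. Hence nondegeneracy cannot simply be omitted.

### C. A Planar System

The fourth example of [1] is a uniformly elliptic SDE on the two-dimensional torus, with trigonometric drift and switching sets bounded by rational squares. One almost-sure property is verified there through exit problems. Corollary 2 applies to this system and approximates the probability of every ω-regular property with relative error.

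## VII. Conclusion

For nondegenerate controlled SDEs with polyhedral hysteretic labels, one locally finite grid model preserves almost-sure realizability of all ω-regular specifications. It also approximates their optimal probabilities with a logarithmic error linear in the automaton size.

We have not optimized $K$ or given a formula for it. The theorem compares values and the existence of winning controls, and does not convert an arbitrary grid policy into a controller. Such a conversion, curved switching sets and two-player games remain to be studied.

## Appendix

### A. Proof of Section II

*Proof of Lemma 1.* Compactness gives finite action sets satisfying (C3). Choose a continuous $\tau\le1$ so small that the increments in (2) have length at most $\delta/2$ and $\tau|f|^2\le\delta/4$. Their first two moments are $\tau f$ and $\tau gg^\top+\tau^2ff^\top$.

Choose a locally finite set so dense that, for every $x$, each of its translates by a vector of length at most one comes within $\delta(x)\tau(x)/8$ of every point of $B(x,1)$. We round to such a translate, and add $x_0$ as a starting point only. Rounding changes the two moments by at most $\delta\tau/8$ and $\delta\tau/4$. This gives (C1) and (C2).

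Fix a possible segment and a simplex of $\mathcal E$. The translations for which the half-open segment meets the simplex lie in a hyperplane. This includes segments from $x_0$, since $x_0$ and the simplex lie in a common hyperplane. There are countably many such hyperplanes, so almost every translation works. ∎

### B. Proofs of Section III

We use three facts about the triangulation.

**(G1)** If $y$ lies in a cell $P$ and $t\le1$, then $P\cap B(y,t)$ contains a ball of radius $ct$. To see this, shrink an inscribed ball toward $y$.

**(G2)** If $y$ lies in a facet $F$, at distance at least $t\le1$ from its relative boundary, then $B(y,ct)$ lies in the union of the two cells containing $F$. To see this, shrink a ball around the barycenter of $F$ toward a suitable point of that boundary.

**(G3)** Draw an edge from a node $(P,\mu)$ to $(P',\mu')$ when $P$ and $P'$ share a facet $F$. Here $\mu'$ is the successor if $F\subseteq\partial D_\mu$, and $\mu'=\mu$ otherwise. Between switches, a path can be perturbed within its open domain to a polygonal line avoiding the corners. Hence a path from $\nu$ to $\nu'$ yields a directed walk. If $\nu'$ meets $\mathcal N(\nu)$, deleting loops between the at most $k$ switches leaves a walk of length at most $C$.

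*Proof of Lemma 2.* Taylor's formula, (C1) and (C2) give, for $\beta\le1$,

$$|\mathbb E\,b(y+\xi)-b(y)-\tau\mathcal L^\alpha b(y)|\le C\tau\delta^\beta\|b\|_\beta,\tag{6}$$

with the seminorm taken on the closed ball of radius $\delta(y)$ around $y$. The test functions below have $\|b\|_1\le C\rho^{-3}$. A mesh of at most $c\rho$ therefore preserves their generator inequalities, up to the constants.

(a) Apply optional stopping to $|y-x|^2$, whose drift is at most $C$, for the lower bound. For the upper bound use $\exp(A(y_1-x_1)/\rho)$, whose drift is at least $c\rho^{-2}$ for a large local constant $A$.

(b) For a large local constant $A$,

$$b(y)=e^{-A|y-z|^2/\rho^2}\quad\text{satisfies}\quad\mathcal L^\alpha b\ge\rho^{-2}b\quad\text{when }\rho/20\le|y-z|\le2\rho.\tag{7}$$

By optional stopping, a process within $\rho/4$ of $z$ enters $B(z,\rho/8)$ before leaving $B(z,\rho/2)$ with probability at least $e^{-A/16}-e^{-A/4}$. Apply this successively to centers at most $\rho/8$ apart on the segment. ∎

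*Proof of Lemma 3.* (a) Some cell $P\subseteq D_\mu^c$ is within $r$ of $x$. For $t=10^ir\le\rho/10$, consider the first exit from $B(x,t)$. By (G1), $P\cap B(x,2t)$ contains a ball of radius $ct$. By Lemma 2(b), the process enters this ball before leaving $B(x,10t)$ with conditional probability at least $c$, and this forces a switch. Multiplying over $i$ gives the bound.

(b) It suffices to treat each of the at most $C$ relevant corners $E$. Such a corner is a face of a cell $P\subseteq D_\mu^c$. Let $r\le t\le\rho/2$. When the process first comes within $t$ of $E$, its position $y$ is at distance at least $t/2$ from $E$. By (G1), $P\cap B(y,2t)$ contains a ball of radius $ct$.

Take a hyperplane containing $y$ and $E$. The concentric ball of half the radius contains a point $z$ at distance at least $ct/4$ from this hyperplane. The segment $[y,z]$ stays at distance at least $2\gamma t$ from $E$, for a local constant $\gamma<\frac14$. Indeed, its part within $t/4$ of $y$ is far from $E$, and the rest is far from the hyperplane.

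By Lemma 2(b), with conditional probability at least $c$ the process switches before coming within $\gamma t$ of $E$. Multiplying over $t=\gamma^i\rho/2\ge r$ gives the bound.

For the last claim, let $r\to0$ in (b), and repeat at successive switches and exits from unit balls. ∎

*Proof of Lemma 4.* (a) Each $\sigma_j$ is finite by Lemma 2(a), since $\tau$ is bounded below on bounded sets. Let $y$ be the position at $\sigma_j$, and evaluate $\ell$ and $Q$ at $y$. By (G1), within $C\ell^2$ of any nearby position there is a ball of radius $10\ell^2$ inside a cell. On the concentric ball of radius $\ell^2$, the state is deep whatever its mode. By Lemma 2(b), the process enters this smaller ball with probability at least $c$ before moving a distance $2C\ell^2$.

Start such a trial whenever the distance from $y$ first exceeds a positive multiple of $4C\ell^2$. At least $c/\ell$ disjoint trials occur before $\sigma_{j+1}$. By (3), on $\{\sigma_j<T\}$ the conditional probability of $\sigma_{j+1}<T$ is at most $Q(y)^{-7}$. Thus $T<\infty$ almost surely. The first term of the stated sum has expectation at most $Q(x)^{-5}R(s)$, and each later expectation is at most half of the preceding one. The bound follows.

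(b) Take a walk given by (G3). Join $s$ to $\nu^\circ$ and continue through the barycenters of the facets and cells of the walk. At distance $t$ from $s$ along the first segment, convexity of the cell shows that

$$\text{the depth is at least }\max\{d(s)-t,\ ct\}.\tag{8}$$

Apply Lemma 2(b) along short consecutive pieces of this line, with $\rho=c\ell^2$. By (8) and (G2), a process following these pieces makes exactly the switches of the walk.

(c) There are finitely many nonterminal nodes. By (b), the conditional probability of reaching $\top$ is bounded below at all deep states from which some path leads to $\top$. Deep states recur by (a), and Lévy's zero-one law gives the claim. ∎

*Proof of Lemma 5.* For $u$, take $(\lambda,\psi)=(0,0)$ and the values $1,0$ on $\top,\bot$. Afterwards, for $\Phi$, take $(\lambda,\psi)=(1,\theta(u))$ and the values $\theta(1),\theta(0)$.

Let $v_0=0$ on the nonterminal modes. Define $v_{i+1}(\cdot,\mu)$ as the lower Perron solution of $\mathcal Hv=\lambda v-\psi$ in $D_\mu$. Its boundary data are $v_i(\cdot,\mu')$ on the relative interior of a facet with successor $\mu'$, and zero on corners. The maximum principle and (E2) make Perron's method applicable. The solutions are classical, take values in $[0,1]$, and increase with $i$.

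By (E2), they converge locally in $C^2$ to a solution $v$. Near a relative interior point of a boundary facet, the boundary data are Lipschitz uniformly in $i$, by (E2) in the successor domain. An exterior tangent ball and (7) give a barrier there. Hence the data are attained with a modulus independent of $i$, and $v$ is regular.

For $\lambda=1$, the discounted form of (4) gives $v=\Phi$. For $\lambda=0$, (4) gives $v\ge u$. Conversely, use the greedy feedbacks for $v_i,v_{i-1},\dots,v_1$ in successive modes. Every nonterminal domain is left almost surely by Lemma 2, so this control reaches $\top$ with probability at least $v_i$. Hence $v=u$.

Under a greedy feedback, $u(S_t)$ is a bounded martingale. By Lemma 4(c), it converges to the indicator of reaching $\top$, which proves optimality. ∎

*Proof of Lemma 6.* By (8), a state $s\in\nu$ is joined to $\nu^\circ$ by a chain of at most $C(1+\ln(1/d(s)))$ balls to which (E1) applies. Hence

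$$v(s)\le Cd(s)^{-C}v(\nu^\circ),\qquad v(\nu^\circ)\le Cd(s)^{-C}v(s).\tag{9}$$

This includes the third inequality.

By (G3), it suffices to prove the second inequality for an edge $(P,\mu)\to(P',\mu')$. Without a switch, it follows from (E1). With a switch, let $y$ be the barycenter of the common facet $F$. Choose a local constant $\rho$ with $B(y,4\rho)\subseteq P\cup P'$. By (E1) in $D_{\mu'}$ and regularity, the boundary values of $v(\cdot,\mu)$ on $F\cap B(y,2\rho)$ are at least $M=c\,v(\nu'^\circ)$.

Take $b$ from (7), with $z\in P'$ at distance $\rho/4$ from $y$ along the normal to $F$. On $B(z,\rho)\cap D_\mu$, the function $M(b-e^{-A})$ is a subsolution for $\widetilde{\mathcal L}-1$. The function $v$ is a supersolution and dominates it on the boundary. By the maximum principle, $v\ge cM$ at the mirror image of $z$ in $P$. Then (9) gives the second inequality.

For the first inequality, apply Lemma 4(a) with $\varepsilon=\frac13$ and a function $J$ chosen for this proof only. Then $Q$ is a local constant. Choose a node $\nu(s)$ containing each state $s=(x,\mu)$, and put $R(s)=Q(x)v(\nu(s)^\circ)$. By the second inequality and (3), $R$ satisfies the hypothesis of Lemma 4(a). By (9) and (3), it also bounds $v$ at every deep state reachable from $s$ inside $B(x,2\ell(x))$. The submartingale property gives

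$$v(s)\le\mathbb E\,v(S_T)\le R(s)+\mathbb E\sum_{j\ge1}R(S_{\sigma_j})\mathbf 1_{\{\sigma_j<T\}}\le2R(s).$$

Thus $v(s)\le Cv(\nu(s)^\circ)$ for every state. The second inequality now implies the first. ∎

### C. Proofs of Section IV

#### 1) Proof of Proposition 1

*Curvature.* For a node $\nu=(P,\mu)$, let $I_\nu$ be the smallest closed interval containing $u(\mathcal N(\nu))$. Define $\theta$ by $\theta(0)=0$, $\theta(1)=1$ and

$$(\ln\theta')'=-\varsigma\sum_{\nu:\,|I_\nu|>0}\frac{\varepsilon\kappa_P}{|I_\nu|}\mathbf 1_{I_\nu}.$$

Terminal nodes do not contribute. The function $\ln\theta'$ varies by at most $\kappa$, and $\theta'$ has mean one, so $e^{-\kappa}\le\theta'\le e^\kappa$.

For $\varsigma=1$, the function $\theta$ is concave, and $u(S_t)$ is a supermartingale under every control. For $\varsigma=-1$, it is convex, and $u(S_t)$ is a martingale under a greedy feedback. In both cases, Jensen's inequality in (5) gives $G\ge0$. Put $w(\nu)=G(\nu^\circ)$.

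*Tangents.* For a state $s$, let $L_s$ be the tangent line of $\theta$ at $u(s)$, and let $\chi_s=\varsigma(L_s-\theta)\ge0$. Define

$$v_s=\varsigma(L_s(u)-\Phi)=G+\chi_s(u).$$

Then $v_s$ is regular, $v_s\ge G\ge0$, and $v_s(s)=G(s)$. Since $L_s$ is affine and increasing, $\mathcal H(L_s(u))=0$. Therefore some admissible operator satisfies

$$\widetilde{\mathcal L}v_s=-\varsigma\,\mathcal H\Phi=G\in[0,v_s].$$

By (4), $v_s(S_t)$ is a submartingale under a feedback greedy for $u$ if $\varsigma=1$, and under one greedy for $\Phi$ if $\varsigma=-1$. Hence Lemma 6 applies to every $v_s$.

*Margin.* For $s\in\nu$ and $\nu'$ meeting $\mathcal N(\nu)$, Lemma 6 gives

$$w(\nu')\le v_{\nu^\circ}(\nu'^\circ)\le Cw(\nu),\qquad w(\nu)\le v_s(\nu^\circ)\le Cd(s)^{-C}G(s).$$

These are (P1) and (P2).

*Oscillation.* Lemma 6 also gives $G+\chi_{\nu^\circ}(u)\le Cw(\nu)$ on $\mathcal N(\nu)$. Let $t_0=u(\nu^\circ)$ and suppose that $|I_\nu|>0$. For $t\in I_\nu$, the curvature contributed by $\nu$ alone yields

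$$|\theta'(t)-\theta'(t_0)|\ge\theta'(t_0)\frac{\varepsilon\kappa_P|t-t_0|}{2|I_\nu|}.$$

Integrating to the endpoint of $I_\nu$ farther from $t_0$, we obtain

$$\varepsilon\kappa_P\,\theta'(t_0)|I_\nu|/16\le Cw(\nu).$$

This also holds when $|I_\nu|=0$. Thus $L_{\nu^\circ}(u)$ oscillates by at most $C\varepsilon^{-1}w(\nu)$ on $\mathcal N(\nu)$. Both $\theta(u)$ and $\Phi$ are within $Cw(\nu)$ of it, which proves (P3).

*Derivatives.* Let $r=\min\{d(s),r_0(x)\}\ge c\,d(s)$. The ball $B(x,r)$, in mode $\mu$, lies in $\mathcal N(\nu)$. Apply (E1) to $u-\min I_\nu$ and to $\max I_\nu-u$, and then the gradient estimate in (E2). On $B(x,r/2)$, this gives

$$|\nabla u|\le Cr^{-1}\min\{u-\min I_\nu,\ \max I_\nu-u\}.$$

For concave $\theta$ and $t\in I_\nu$, we have $\theta'(t)(t-\min I_\nu)\le\operatorname{osc}_{I_\nu}\theta$. For convex $\theta$, the same holds with $\max I_\nu-t$. Hence $\theta(u)$ has Lipschitz constant at most $Cr^{-1}\varepsilon^{-1}w(\nu)$ on this ball. Applying (E2) to $\Phi-\Phi(s)$, with $\psi=\theta(u)-\Phi(s)$, proves (P4). ∎

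#### 2) Proof of Proposition 2

For $\varsigma=1$, take any policy. For $\varsigma=-1$, take the policy that uses (C3) to approximate a maximizer in $\mathcal H\Phi$. We show that, from every deep grid state $s=(x,\mu)$,

$$\varsigma\,\mathbb E[\Phi(S_T)-\Phi(s)]\le0.\tag{10}$$

Let $\nu\ni s$, and write $w=w(\nu)$, $Q=Q(x)$ and $\ell=\ell(x)$. By Proposition 1 and (3), on the states reachable from $s$ inside $B(x,4\ell)$,

$$\operatorname{osc}\Phi\le Qw,\qquad G\le Qw,\qquad\|\Phi\|_\beta\le Qw\,d^{-3},\tag{11}$$

where the last bound holds within distance $cd$ of a state of depth $d$. On $B(x,\ell^2/4)$, all states of mode $\mu$ are reachable from one another and have depth at least $\ell^2/2$. There, (P1) and (P2) give $G\ge w/Q$.

*Scales.* Let $\rho_i=Q^{-A^i}$ for $0\le i\le2k+3$, so that $\rho_0\le\ell^2$. Choose the local constant $A$ so large that $\rho_{i+1}\le Q^{-6}\rho_i^3$ and the bounds of Lemma 3 for $(r,\rho)=(\rho_{i+1},\rho_i)$ are at most $Q^{-5}$. With $r=\rho_{2k+3}$, we require near $x$ that

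$$\delta\le cr,\qquad C\delta^\beta r^{-3}\le Q^{-5}.$$

These conditions follow from $\delta\le Q^{-C}$. They are therefore ensured by a mesh $\varepsilon^K$, with $K$ continuous and independent of $\varepsilon$ and of the mode system.

*Stages.* Divide the path up to $T\wedge\sigma_1$ into at most $k+1$ stages at its switches. Stage $j$ will start at depth at least $\rho_{2j}$. Call its steps *ordinary* until the depth first falls below $\rho_{2j+3}$, at a state $(y,\mu_1)$. Ordinary steps contain no switch.

Declare a failure if $y$ is within $\rho_{2j+1}$ of a corner in $D_{\mu_1}^c$. Otherwise, begin a *crossing*, which lasts until the next switch. Declare a failure if the process first leaves $B(y,\rho_{2j+2})$. By Lemma 3, each of these failures has conditional probability at most $Q^{-5}$. We stop the decomposition at the first failure.

At the start of a crossing, (G2) shows that a ball $B(y,c\rho_{2j+1})$ meets $\partial D_{\mu_1}$ in a single facet and lies in the domain of its successor $\mu_2$. A completed crossing therefore contains exactly one switch. It ends at a state $(y',\mu_2)$ with $|y'-y|\le2\rho_{2j+2}$ and depth at least $\rho_{2j+2}$, as the next stage requires.

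*Crossings.* By (11), $\Phi(\cdot,\mu_2)$ oscillates by at most

$$CQw\,\rho_{2j+1}^{-3}\rho_{2j+2}\le Q^{-4}w$$

on $B(y,2\rho_{2j+2})$. To compare it with $\Phi(y,\mu_1)$, run the SDE from $(y,\mu_1)$ under a feedback greedy for $\Phi$, until it switches or leaves $B(y,\rho_{2j+2})$. Leaving first has probability at most $Q^{-5}$. By Lemma 2(a) and (11), the integral in (4) has mean absolute value at most $Q^{-4}w$. Optional stopping gives

$$|\Phi(y',\mu_2)-\Phi(y,\mu_1)|\le3Q^{-4}w .$$

The completed crossings of the scheme thus contribute at most $3kQ^{-4}w$ to (10).

*Ordinary steps.* By (6), (C3) and (11), an ordinary step changes $\varsigma\Phi$ in conditional expectation by at most $\tau(-G+Q^{-4}w)$. The total mean duration of these steps is at most $C\ell^2\le1$. All steps before the exit from $B(x,\ell^2/4)$ are ordinary, and their mean duration is at least $c\ell^4\ge1/Q$. Hence the ordinary steps contribute at most $-Q^{-2}w+Q^{-4}w$.

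*Remainder.* No state of a crossing is deep before its switch. A part of the path up to $T\wedge\sigma_1$ therefore remains unaccounted for only after a failure, or when $\sigma_1<T$. These events have total probability at most $(2k+3)Q^{-5}$. By (11), this part contributes at most $(2k+3)Q^{-4}w$.

For the path after $\sigma_1$, put $R(s')=Q(y)w(\nu(s'))$, where $y$ is the position of $s'$. By (P1) and (3), $R$ satisfies the hypothesis of Lemma 4(a). By (P3), $R(S_{\sigma_j})$ bounds the change of $\Phi$ between $\sigma_j$ and $\sigma_{j+1}\wedge T$. Hence this part contributes at most $Q^{-3}w$.

The sum of all contributions is at most

$$\bigl(-Q^{-2}+Q^{-3}+(5k+4)Q^{-4}\bigr)w\le0$$

for large $J$. This proves (10).

*Conclusion.* Repeat the stopping rule $T$ to obtain times $T_1<T_2<\cdots$ at which the state is deep. Then $\varsigma\Phi(S_{T_i})$ is a bounded supermartingale. By (5), $\Phi$ equals one on $\top$ and zero at states from which no path leads to $\top$. By Lemma 4(c), $\Phi(S_{T_i})$ converges to the indicator of reaching $\top$.

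For $\varsigma=1$, we obtain $\widehat u(s)\le\Phi(s)\le\theta_{+1}(u(s))$. For $\varsigma=-1$, we obtain $\widehat u(s)\ge\Phi(s)\ge\theta_{-1}(u(s))$. Both maps fix $0$ and $1$ and have slopes in $[e^{-\kappa},e^\kappa]$, so $u(s)\approx_\kappa\widehat u(s)$. ∎

### D. Proofs of Section V

#### 1) Proof of Theorem 1(a)

*A clock.* Add one auxiliary proposition. On $\mathbb R^n$, it is activated on the shells $4i\le|x|_\infty\le4i+1$ and deactivated on the shells $4i+2\le|x|_\infty\le4i+3$, for $i=0,1,\dots$. On the torus, its switching sets are two disjoint closed cubes. By Lemma 2(b), for a sufficiently small mesh, every process leaves every bounded subset of $\mathbb R^n$, or visits both cubes infinitely often. Hence it switches infinitely often almost surely.

The *base system* has modes $(h,q)$, where $h$ includes the clock and $q$ is an automaton state. Its domains are $B_h^c$. A switch that changes an original proposition advances $\mathcal A$ and receives the priority of the new automaton state. Any other switch keeps $q$ and receives one of two fixed larger priorities. This priority is even exactly when the infinite repetition of the current original letter is accepted from $q$. The original trace is then accepted if and only if the least recurring switch priority is even.

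*Geometric data.* Choose $r_0$ so that $B(x,r_0(x))$ meets at most one switching set of each proposition, and put $k=|\mathsf{AP}|+2$. Choose a triangulation in which all switching sets are unions of cells [22].

Apply Lemma 4(a) to this triangulation with $\varepsilon=\frac13$, and call the resulting function $\ell_1$. A base state $(x,\mu)$ is *inner* if its depth is at least $\ell_1(x)^2$. Every process with a sufficiently small mesh is inner at a sequence of stopping times tending to infinity.

Now subdivide the triangulation. Call a node *inner* if it contains an inner state $(x,\mu)$. Let $\nu^+$ be the enlargement of such a node by the diameter of its cell, in the same mode. By (E1), we can subdivide so finely that:

- $\nu^+$ lies within $\ell_1(x)^2/2$ of $x$;
- every nonnegative solution of $\widetilde{\mathcal L}v=0$ on $B(x,\ell_1(x)^2)$ varies by a factor of at most two on $\nu^+$.

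The subdivided triangulation defines $\mathcal E$. Choose the numbers $\kappa_P$ with $\sum_P\kappa_P\le2^{-|\mathsf{AP}|-2}$. Choose $J$ large enough for Proposition 2, and so that the initial state and all states of all sets $\nu^+$ are deep. Take $K$ from Proposition 2. Increase it to meet the mesh conditions above and to make the mesh smaller than the diameters of nearby cells. The base domains depend only on $h$, so none of these choices depends on $\mathcal A$ or $\varepsilon$.

*Tasks.* For a set $Z$ of inner nodes, consider two kinds of tasks.

- Task $(*,Z)$ is to make a switch and then reach $Z$.
- Task $(j,Z)$ is to make a switch of priority $j$ and then reach $Z$, with no switch of priority below $j$ along the way.

Each task is reachability of $\top$ in a mode system with one extra bit, initially zero, that records the required switch. When the bit is one, the cells of $Z$ are removed from the corresponding domains and lead to $\top$. Forbidden switches lead to $\bot$. On $\mathbb R^n$, we *truncate* the task by also removing the cells not contained in a large ball. These cells lead to $\bot$, which takes precedence over $\top$. A switch that lands in a removed cell goes directly to the corresponding terminal mode.

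A truncated task is a bounded mode system with at most $2^{|\mathsf{AP}|+2}N$ nonterminal modes. Thus $\kappa\le\varepsilon N$. At a deep base state on the grid, with bit zero, Proposition 2 gives

$$u\approx_{\varepsilon N}\widehat u\tag{12}$$

for every sufficiently large ball. As the ball grows, both values increase to those of the untruncated task, so (12) holds for these as well. Likewise, for a sufficiently large ball, $1-u$ varies by a factor of at most two on a given $\nu^+$, with bit zero.

When a scheme completes a task at a node $\nu$ during a step, that step ends in $\nu^+$.

*Nearly winning nodes.* Name the SDE and the scheme systems I and II, in either order, with acceptance values $V_{\rm I}$ and $V_{\rm II}$. For even $j$, let $\mathcal W_j$ be the event that no switch has priority below $j$ and infinitely many have priority $j$. Let $v_j(s)$ be its optimal probability in system I. Let $Z_{j,\eta}$ consist of the inner nodes containing a state $s$ of system I with $v_j(s)>1-\eta$. Put $Z_\eta=\bigcup_{j\text{ even}}Z_{j,\eta}$.

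Fix a control or policy of system I, and stopping times $T_i\to\infty$ at which the state is inner. The events that $\mathcal W_j$ holds after $T_i$ increase to the event $\Omega_j$ that the least recurring priority is $j$. Their conditional probabilities at $T_i$ are at most $v_j(S_{T_i})$. By Lévy's zero-one law, applied to each of these events, $v_j(S_{T_i})\to1$ almost surely on $\Omega_j$. Hence, on $\Omega_j$, every $Z_{j,\eta}$ is visited at arbitrarily large times.

This has two consequences in system I.

1. From every state, the value of $(*,Z_\eta)$ is at least the acceptance value.
2. Every $\nu\in Z_{j,\eta}$ contains a state from which all sufficiently large truncations of $(j,Z_{j,\eta/2})$ have value above $1-\eta$.

*Continuation.* If system I is the SDE, apply the factor-two bound to the second consequence and then (12). If it is the scheme, apply these in the opposite order. In either case, both systems can complete the truncated task from each of their states in $\nu^+$ with failure probability below $2e^{\varepsilon N}\eta$. For the SDE, one greedy feedback does so on all of $\nu^+$.

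Concatenate these tasks with parameters $\eta,\eta/2,\eta/4,\dots$. Each contains a switch of priority $j$. Therefore, after reaching $Z_\eta$, either system can achieve acceptance with probability at least

$$1-4e^{\varepsilon N}\eta.\tag{13}$$

By the first consequence and (12), the value of $(*,Z_\eta)$ in system II from the initial state is at least

$$\max\{e^{-\varepsilon N}V_{\rm I},\ 1-e^{\varepsilon N}(1-V_{\rm I})\}.$$

Combining this with (13) and letting $\eta\to0$ gives the same lower bound for $V_{\rm II}$. Exchanging the two systems proves (a). ∎

#### 2) Proof of Theorem 1(b)

By (a), $V=1$ if and only if $\widehat V=1$. It remains to show that both values are then attained. Let system I be the SDE, and fix $\eta$ with $4e^{\varepsilon N}\eta\le\frac12$. Let $u$ be its value for the untruncated task $(*,Z_\eta)$, started with bit zero.

Let $\nu$ be a base node reachable from the initial state. By Lemma 4(b), every control visits a fixed compact ball around $\nu^\circ$ with probability at least $p>0$. If the acceptance value were at most $1-\gamma$ on this ball, we would have $V\le1-p\gamma$. Hence its supremum on the ball is one, and by the first consequence above, so is that of $u$.

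The Harnack inequalities of (E1) pass to $1-u$ from its truncations. Thus $u=1$ throughout $\nu$. By (12), the scheme also has task value one at every reachable deep grid state.

In either system, make the following *attempt* from a reachable deep state. Choose the least integer truncation radius for which $(*,Z_\eta)$ has value above $\frac12$, and pursue this task with success probability at least $\frac12$. Then follow the continuation giving (13). The attempt succeeds with conditional probability at least $\frac14$.

By Lemma 4(c), an unsuccessful attempt almost surely reaches, in finite time, a state from which its current truncated task is impossible. At that time, wait for a deep state and begin a new attempt. Almost surely some attempt succeeds. Acceptance does not depend on any finite prefix of the switch priorities, so the specification holds almost surely. ∎

#### 3) Proofs of the Corollaries

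For Corollary 1, take the scheme of Lemma 1 with mesh $3^{-K}$, and combine Theorem 1(b) with [1, Thm. 5].

For Corollary 2, choose the triangulations with rational vertices. Replace $K$ by a constant integer upper bound. The set $\mathcal E$ and this constant belong to the fixed system and are built into the algorithm. Put $\varepsilon=\eta/N$ and $\delta=\varepsilon^K$.

Use Lemma 1 with all actions, $\tau=c\delta^2$ and a uniform rational grid of spacing at most $c\delta\tau$. The grid has polynomially many points. The slack in the proof of Lemma 1 permits approximate evaluation of (2). The forbidden translations lie in polynomially many rational hyperplanes, each of which contains at most $n$ points of the curve $(t,t^2,\dots,t^n)$. Trying $t=1/i$ for successive integers $i\ge2$ therefore finds an allowed translation in polynomial time.

The product with $\mathcal A$ is a finite Markov decision process of polynomial size with rational transition probabilities. Its parity value is computable exactly in polynomial time [23]. By Theorem 1(a), this value is the required number $p$. ∎
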